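# The Price of Local Non-Convexity in One Gradient Decentralized Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Thang and Trystram give a decentralized online algorithm with $O(T^{4/5})$ regret and one gradient per agent per time step. Their theorem is stated under the hypothesis that the network *average* of the losses is convex. We determine the optimal regret under this hypothesis. Suppose that the local losses are $G$-Lipschitz and $\beta$-smooth, with gradients within $\zeta$ of the average gradient. On lines, cycles, grids and similar networks of diameter $\Delta$, the dimension-free minimax regret over sets of diameter $D$ is

$$\Theta\Big(GD\sqrt T+\zeta D\sqrt{\Delta T}+\min\big\{\zeta DT,\ GD\sqrt{\Delta T},\ \beta D^2\Delta\big\}\Big).$$

One stochastic gradient per step attains this rate, and polynomially many exact gradients do not improve it. The last term is a new obstruction that affects all agents simultaneously. It can make the optimal regret of $n$ agents larger by a factor of order $\sqrt n$ than it is for convex local losses.

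## 1 Introduction

In decentralized learning, agents with private data cooperate to optimize a common objective. It is usually assumed that every local loss is convex. Nguyen, Thang and Trystram [1] introduce their problem in this way too, but their Theorem 1 asks only for convexity of the global loss. This is natural for their Monode Frank-Wolfe algorithm, whose analysis applies convexity only after averaging over the agents.

In this paper, we ask how far that theorem can be improved, and whether its weaker hypothesis has a cost. The cost is most visible when the agents have similar data. With identical losses, they reach regret $O(\sqrt T)$ without communicating, and one expects nearly identical losses to keep most of this benefit. We show that without local convexity a vanishing dissimilarity can destroy all of it.

**Problem definition.** There are $n\ge2$ agents on a connected graph with vertex set $V$ and diameter $\Delta$. They share a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter at most $D$. An oblivious adversary fixes losses $f^i_t:\mathbb R^d\to\mathbb R$. At each time $t\le T$, agent $i$ does three things in order:

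1. It plays a point $x^i_t\in\mathcal K$.
2. It queries a gradient of $f^i_t$ at a point of $\mathcal K$ of its choice.
3. It exchanges messages with its neighbors.

Information thus crosses one edge per step. With $F_t=\frac1n\sum_jf^j_t$, the regret of agent $i$ is

$$\mathcal R^i_T=\mathbb E\sum_{t=1}^TF_t(x^i_t)-\min_{x\in\mathcal K}\sum_{t=1}^TF_t(x).$$

### 1.1 Our contribution

- We prove a lower bound that gives the last term of the formula in the abstract (Theorem 2). It allows shared randomness, unlimited computation, unlimited message size and many queries per step.
- We give matching algorithms that use one stochastic gradient per step (Theorems 1 and 3).
- We identify the two causes of the new term. Theorem 2 fails if the local losses are convex (Theorem 4). It also fails if agents can exchange whole functions (Theorem 5).

| Result | Convexity required of | Regret |
|---|---|---|
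| Monode Frank-Wolfe [1] | the average | $O(T^{4/5})$ on a fixed network |
| Wan et al. [4] | every local loss | $O(\rho^{-1/4}\sqrt{T\log n})$ and $\Omega(\rho^{-1/4}\sqrt T)$ |
| **Theorem 3** | the average | $\Theta(\sqrt T+\zeta\sqrt{\Delta T}+\min\{\zeta T,\sqrt{\Delta T},\beta\Delta\})$ |
| **Theorem 4** | every local loss | $O(\sqrt T+\zeta\sqrt{\Delta T})$, averaged over agents |

*Table 1: Comparison for $G=D=1$. Here $\rho$ is the spectral gap, and $\rho^{-1/2}$ has order $\Delta$ on a cycle. Theorem 3 concerns the well-separated networks of Section 2.*

### 1.2 Related Works

**Decentralized Online Optimization.** Yan et al. [3] analyzed decentralized online gradient descent. The algorithm of [1] decentralizes the one-gradient method of [2]. Wan et al. [4] found the nearly optimal dependence on the spectral gap. Recent work treats projection-free updates [5], unknown delays [6] and compressed messages [7]. The lower bounds in this line use convex local losses and reduce the problem to delayed prediction [8]: an agent suffers because it has not yet heard about distant losses. Under dissimilarity $\zeta$, that argument gives the term $\zeta D\sqrt{\Delta T}$.

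**Non-Convex Components and Similar Data.** Convex sums of non-convex functions are well studied offline, where they are harder than sums of convex functions [9, 10]. Bounded gradient dissimilarity is a standard assumption in federated learning [11]. Patel et al. [12] use it online, with convex losses and with each agent charged its own loss. Woodworth et al. [13] show, in a stochastic offline model, that the better of isolation and full synchronization is optimal. Our formula has the same feature when $\beta=\infty$. We know of no earlier regret lower bound that separates local convexity from convexity of the average.

**Techniques.** Hiding random orthogonal directions behind flat regions goes back to [14, 15]. The new ingredient here is a way to split a convex function so that its useful derivative is always held by agents who cannot find the point at which to query it. Our algorithms borrow proximal local steps [16], separate step sizes for delayed and fresh information [17], and elastic averaging [18].

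## 2 Preliminaries and Notations

Norms are Euclidean, $\Pi$ is the projection onto $\mathcal K$, and $\mathrm{dist}$ is the graph distance. The letters $c,C$ denote positive absolute constants. We assume $T\ge\Delta$. The agents know the graph and all parameters.

**Assumption 1.** Every $F_t$ is convex.

**Assumption 2.** Every $f^i_t$ is differentiable and $G$-Lipschitz, and its gradient is $\beta$-Lipschitz, where $\beta=\infty$ is allowed. A queried gradient is unbiased given the past and has norm at most $G$.

**Assumption 3.** For some $\zeta\in[0,2G]$, we have $\|\nabla f^i_t(x)-\nabla F_t(x)\|\le\zeta$ for all $i,t,x$.

Assumption 3 holds automatically with $\zeta=2G$, which is the setting of [1].

A graph is *$(\varepsilon,L)$-separated* if it has two sets $S_+,S_-$ of at least $\varepsilon n$ agents each with $\mathrm{dist}(S_+,S_-)\ge L\ge1$. Every connected graph is $(1/n,\Delta)$-separated. A family of graphs is *well separated* if one can take $\varepsilon=\Omega(1)$ and $L=\Omega(\Delta)$. Lines, cycles, two-dimensional grids and complete graphs are examples.

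We write $\mathcal R^*_T$ for the minimax value of $\max_i\mathcal R^i_T$ under Assumptions 1–3, for the worst dimension $d$ and set $\mathcal K$.

## 3 One Gradient Setting

We divide time into $Q=\lceil T/K\rceil$ blocks $\mathcal B_1,\dots,\mathcal B_Q$ of length $K=2\Delta$, the last possibly shorter. During one block, the agents can add up vectors along a shortest-path tree and broadcast the sum. This takes at most one vector per neighbor per step.

All agents query at a common *anchor*, so that their gradients average to a gradient of the convex function $F_t$. The anchor is necessarily out of date. Each agent compensates by moving its decision around the anchor, using its own fresh gradients.

> **Algorithm 1: Anchored One Gradient**
>
> **Input:** parameters $\lambda,\nu>0$ and a common point $z_0=z_1\in\mathcal K$.
>
> In block $q$, each agent $i$ starts from the decision $z_{q-1}$. For each $t\in\mathcal B_q$:
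> 1. Play $x^i_t$, and query a stochastic gradient $g^i_t$ of $f^i_t$ at $z_{q-1}$.
> 2. Set $x^i_{t+1}=\Pi\big((Kx^i_t+z_{q-1}-g^i_t/\lambda)/(K+1)\big)$.
>
> During block $q+1$, the agents compute $z_{q+1}=\Pi\big(z_q-\nu\sum_{t\in\mathcal B_q}\bar g_t\big)$, where $\bar g_t=\frac1n\sum_jg^j_t$.

We also use two standard strategies. The *synchronized* strategy omits step 2 and plays $z_{q-1}$ throughout block $q$. In the *isolated* strategy, each agent runs online gradient descent on its own losses.

**Lemma 1.** In Algorithm 1, for every agent $i$, block $q$ and $y\in\mathcal K$,

$$\sum_{t\in\mathcal B_q}\Big[\langle g^i_t,x^i_t-y\rangle+\frac\lambda2\|x^i_t-z_{q-1}\|^2+\frac\lambda2\|x^i_t-y\|^2\Big]\le\frac{G^2}{2\lambda}+\frac{3\lambda K}2\|y-z_{q-1}\|^2 .$$

**Theorem 1.** Under Assumptions 1–3 and with suitable parameters, the following hold for every agent on every connected graph.

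- (a) The isolated strategy has regret at most $GD\sqrt T+\zeta DT$.
- (b) The synchronized strategy has regret at most $2GD\sqrt{2\Delta T}$.
- (c) Algorithm 1 has regret $O(GD\sqrt T+\zeta D\sqrt{\Delta T}+\beta D^2\Delta)$.

The proofs are in Appendix A.

## 4 Lower Bound

Let $\phi$ be the convolution of $y\mapsto\max\{0,y+2\}$ with a fixed smooth even probability density supported on $[-1,1]$. For $0<r\le1/10$, put $p(s)=r\phi(s/r)$. Then $p\ge0$, $0\le p'\le1$ and $0\le p''\le C/r$. Moreover,

$$p(s)=0\ \text{ for }s\le-3r,\qquad p(s)=s+2r\ \text{ for }s\ge-r .$$

The global loss is built from the convex function

$$F(s,v,w)=p(s+rw)-rw, \tag{1}$$

which is a smoothed version of $\max\{s+2r,\,-rw\}$. The coordinate $w$ is measured along a secret direction, and low regret requires finding it. The $(s,v)$-plane is redrawn in every block.

A point chosen without knowledge of the current plane has $s\approx0$, and there $F$ does not depend on $w$. The secret is visible only where $s<-r$. Every agent can quickly reach that region. However, we show slightly different directions to the two sides of the network, so that distant agents enter it along different lines. On the line of one side, the entire derivative in $w$ is assigned to agents deep inside the other side. The next lemma makes this splitting precise.

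**Lemma 2.** Let $V=V_+\sqcup V_-$, and for $\sigma\in\{+,-\}$ let $S_\sigma\subseteq V_\sigma$ have at least $\varepsilon n$ agents. Put $\omega=r^2/20$. There are numbers $\theta_\pm\in[-r,r]$ and smooth functions $f^j:\mathbb R^3\to\mathbb R$ with the following properties.

- (i) $\frac1n\sum_jf^j=F$.
- (ii) $\|\nabla f^j-\nabla F\|\le Cr/\varepsilon$ and $\|\nabla^2f^j\|\le C/(\varepsilon r)$ everywhere.
- (iii) If $j\notin S_+\cup S_-$ and $|w|<\omega$, then $f^j(s,v,w)=f^j(s,v,0)$.
- (iv) If $j\in V_\sigma$, $|w|<\omega$ and $|v-\theta_\sigma s|<\omega$, then $f^j(s,v,w)=p(s+\theta_\sigma v)$.

**Theorem 2.** Let the graph be $(\varepsilon,L)$-separated. Let $M\ge1$, and let $\mathcal K$ be a ball of diameter $D$ in dimension $d\ge CT^2\log(nMT)$. Consider any randomized algorithm in which each agent makes at most $M$ adaptive exact value-and-gradient queries per step. The loss $f^i_t$ may be queried at any time from $t$ to $t+L/4$.

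Then there is a loss sequence satisfying Assumptions 1–3 on which **every** agent $i$ has

$$\mathcal R^i_T\ \ge\ c\,\min\big\{\varepsilon\zeta DT,\ GD\sqrt{LT},\ \varepsilon\beta D^2L\big\}.$$

Since the oracle returns values, the bound also covers bandit feedback. Together with Theorem 1 and two classical examples, it determines the minimax regret.

**Theorem 3.** On every well-separated family of graphs,

$$\mathcal R^*_T=\Theta\Big(GD\sqrt T+\zeta D\sqrt{\Delta T}+\min\big\{\zeta DT,\ GD\sqrt{\Delta T},\ \beta D^2\Delta\big\}\Big).$$

In particular, when $\beta=\infty$, no algorithm beats the better of isolation and synchronization by more than a constant factor. Appendix B contains the proofs.

## 5 Locally Convex and Full Exchange Settings

Theorem 2 uses both non-convex local losses and access through queries. The next two results, proved in Appendix C, show that both are needed.

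**Theorem 4.** Suppose, in addition to Assumptions 1–3, that every $f^i_t$ is convex. There is a one-gradient algorithm with

$$\frac1n\sum_i\mathcal R^i_T=O\big(GD\sqrt T+\zeta D\sqrt{\Delta T}\big).$$

If gradients are exact, $\zeta\Delta\le G$ and $\beta D\le G\sqrt T$, then every agent has regret $O(GD\sqrt T)$.

**Theorem 5.** Suppose that agents observe their entire loss functions and can send them as messages. Under Assumptions 1–3, there is an algorithm for which every agent has regret $O(GD\sqrt T+\zeta D\sqrt{\Delta T})$.

## 6 Examples

**The line.** Take $n$ agents on a line with exact gradients. Let $T\ge n^3$, $\zeta=G/n$ and $\beta=(G/D)\sqrt{T/n}$.

- With convex local losses, the minimax regret is $\Theta(GD\sqrt T)$, by Theorem 4 and the classical single-learner lower bound.
- With only a convex average, it is $\Theta(GD\sqrt{nT})$, by Theorem 3.

Theorem 1(b) shows that no network has a gap of larger order than this $\sqrt n$.

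**An arbitrary network.** Fix any connected graph and any $\zeta>0$, and apply Theorem 2 with $\varepsilon=1/n$. Suppose that $T\ge\Delta(nG/\zeta)^2$ and $\beta D\ge nG\sqrt{T/\Delta}$. Then the optimal regret is $\Theta(GD\sqrt{\Delta T})$, and the lower bound holds for all agents at once. For instance, a path attached to a large clique imposes its full length on every member of the clique, however small its share of the agents.

## 7 Concluding remarks

We determined the optimal one-gradient regret when only the average loss is convex, in all parameters on well-separated networks. The new term matters for large networks or weakly smooth losses. For fixed $\beta$ and $\Delta$, it is of lower order as $T\to\infty$.

Our lower bound needs a high dimension, and our algorithms use projections and a spanning tree. We leave open the rate in fixed dimension and the analogous question for the DR-submodular theorem of [1].

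## References

[1] T.-A. Nguyen, N. K. Thang, D. Trystram. One gradient Frank-Wolfe for decentralized online convex and submodular optimization. arXiv:2210.16790, 2022.

[2] M. Zhang, L. Chen, H. Hassani, A. Karbasi. Online continuous submodular maximization: from full-information to bandit feedback. NeurIPS, 2019.

[3] F. Yan, S. Sundaram, S. V. N. Vishwanathan, Y. Qi. Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE TKDE, 2013.

[4] Y. Wan, T. Wei, M. Song, L. Zhang. Nearly optimal regret for decentralized online convex optimization. COLT, 2024.

[5] Y. Wan, Y. Shen, D. Yu, B. Xue, M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502, 2026.

[6] H. Qiu, M. Zhang, J. Achddou. Decentralized online convex optimization with unknown feedback delays. arXiv:2601.07901, 2026.

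[7] S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

[8] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Inf. Theory, 2002.

[9] Z. Allen-Zhu. Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[10] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[11] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[12] K. K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. ICML, 2023.

[13] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

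[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[16] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. MLSys, 2020.

[17] Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. JMLR, 2022.

[18] S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## A Theoretical Analysis for Section 3

Let $x^*$ minimize $\sum_tF_t$ over $\mathcal K$. We fix an agent $i$ and write $x_t=x^i_t$.

### A.1 Proof of Lemma 1

Put $z=z_{q-1}$. The point $x_{t+1}$ computed in step 2 minimizes over $\mathcal K$ the function

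$$\langle g^i_t,x\rangle+\tfrac\lambda2\|x-z\|^2+\tfrac{\lambda K}2\|x-x_t\|^2 .$$

By strong convexity, its value at $y$ exceeds its minimum by at least $\frac{\lambda(K+1)}2\|x_{t+1}-y\|^2$. We also have

$$\langle g^i_t,x_t-x_{t+1}\rangle\le\frac{G^2}{2\lambda K}+\frac{\lambda K}2\|x_{t+1}-x_t\|^2 .$$

Adding the two inequalities gives

$$\begin{aligned}&\langle g^i_t,x_t-y\rangle+\tfrac\lambda2\|x_{t+1}-z\|^2+\tfrac\lambda2\|x_{t+1}-y\|^2\\&\qquad\le\frac{G^2}{2\lambda K}+\tfrac\lambda2\|y-z\|^2+\tfrac{\lambda K}2\big(\|x_t-y\|^2-\|x_{t+1}-y\|^2\big).\end{aligned}$$

The block starts at $z$ and has at most $K$ steps. The right side therefore sums to at most $\frac{G^2}{2\lambda}+\lambda K\|y-z\|^2$. Replacing $x_{t+1}$ by $x_t$ in the squares on the left increases their sum by at most $\frac\lambda2\|y-z\|^2$. ∎

### A.2 Proof of Theorem 1

**(a)** Assumptions 1 and 3 give

$$F_t(x_t)-F_t(x^*)\le\langle\nabla f^i_t(x_t),x_t-x^*\rangle+\zeta D.$$

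Online gradient descent with step $D/(G\sqrt T)$ has linear regret at most $GD\sqrt T$ on any vectors of norm at most $G$ [19]. Taking expectations proves (a).

**(b)** The optimality condition for the projection defining $z_{q+1}$ gives

$$\sum_{t\in\mathcal B_q}\langle\bar g_t,z_{q+1}-x^*\rangle\le\frac{\|z_q-x^*\|^2-\|z_{q+1}-x^*\|^2-\|z_{q+1}-z_q\|^2}{2\nu}.$$

Since $z_0=z_1$, we have $\sum_q\|z_{q+1}-z_{q-1}\|^2\le4\sum_q\|z_{q+1}-z_q\|^2$. Hence

$$\sum_q\sum_{t\in\mathcal B_q}\langle\bar g_t,z_{q+1}-x^*\rangle\le\frac{D^2}{2\nu}-\frac1{8\nu}\sum_q\|z_{q+1}-z_{q-1}\|^2. \tag{2}$$

By convexity and unbiasedness, the regret is at most $\mathbb E\sum_q\sum_{t\in\mathcal B_q}\langle\bar g_t,z_{q-1}-x^*\rangle$. As $\|z_{q+1}-z_{q-1}\|\le2\nu KG$, this is at most $\frac{D^2}{2\nu}+2\nu KG^2T$. Take $\nu=D/(2G\sqrt{KT})$.

**(c)** Let $\lambda\ge\beta$. Smoothness and convexity of $F_t$ at the anchor give

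$$\mathbb E[F_t(x_t)-F_t(x^*)]\le\mathbb E\Big[\langle\bar g_t,x_t-x^*\rangle+\tfrac\lambda2\|x_t-z_{q-1}\|^2\Big].$$

Write $\bar g_t=g^i_t+\delta_t+\xi_t$, where $\delta_t=\nabla F_t(z_{q-1})-\nabla f^i_t(z_{q-1})$. The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le4G^2$. In particular, $\mathbb E\langle\xi_t,x_t-z_{q-1}\rangle=0$. Young's inequality then gives

$$\langle\delta_t,x_t-z_{q+1}\rangle\le\frac{\zeta^2}{2\lambda}+\frac\lambda2\|x_t-z_{q+1}\|^2,$$

$$\mathbb E\sum_{t\in\mathcal B_q}\langle\xi_t,x_t-z_{q+1}\rangle\le\frac{2G^2}\lambda+\frac{\lambda K}2\mathbb E\|z_{q+1}-z_{q-1}\|^2 .$$

We combine these with Lemma 1 for $y=z_{q+1}$:

$$\mathbb E\sum_{t\in\mathcal B_q}\Big[\langle\bar g_t,x_t-z_{q+1}\rangle+\tfrac\lambda2\|x_t-z_{q-1}\|^2\Big]\le\frac{5G^2+\zeta^2|\mathcal B_q|}{2\lambda}+2\lambda K\,\mathbb E\|z_{q+1}-z_{q-1}\|^2 .$$

Sum over $q$ and add (2) with $\nu=1/(16\lambda K)$. The squared distances cancel, and

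$$\mathcal R^i_T\le8\lambda KD^2+\frac{5G^2Q+\zeta^2T}{2\lambda}. \tag{3}$$

Choose $\lambda=\beta+\frac1{4D}\sqrt{(5G^2Q+\zeta^2T)/K}$. Since $KQ\le3T$, the bound (3) is at most

$$8\beta KD^2+4D\sqrt{15G^2T+\zeta^2KT}.\qquad∎$$

## B Theoretical Analysis for Section 4

### B.1 Proof of Lemma 2

Let $n_\sigma=|V_\sigma|$, and set $\theta_+=rn_-/n$ and $\theta_-=-rn_+/n$. Then

$$\theta_+-\theta_-=r,\qquad n_+\theta_++n_-\theta_-=0 .$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define the cutoffs

$$\chi_\sigma=\chi\big((v-\theta_\sigma s)/\omega\big),\qquad\psi_+=1-\chi_+,\qquad\psi_-=\chi_+,$$

and the functions

$$\begin{aligned}m&=p(s+v)-p(s),\\ e_\sigma&=\chi_\sigma\cdot\big[p(s+\theta_\sigma v)-p(s)-\theta_\sigma m\big],\\ H&=\chi(w/\omega)\cdot\big[F-p(s)\big].\end{aligned}$$

The term $H$ contains the dependence on $w$ near $w=0$. The terms $\theta_\sigma m+e_\sigma$ tilt the direction seen by side $\sigma$. For $j\in V_\sigma$, set

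$$f^j=F-H+\theta_\sigma m+e_\sigma+\frac{\mathbf 1[j\in S_\sigma]}{|S_\sigma|}\big(n\,\psi_\sigma H-n_{-\sigma}\,e_{-\sigma}\big). \tag{4}$$

Sum (4) over $j$. The terms in $H$ cancel because $\psi_++\psi_-=1$. The terms in $m$ cancel by the choice of $\theta_\pm$. Each $e_\sigma$ is added and subtracted with total weight $n_\sigma$. This proves (i).

**Claim 1.** The functions $H$ and $e_\pm$ vanish for $s\ge-r/2$. The functions $e_\pm$ also vanish for $s\le-4r$.

*Proof of claim.* If $s\ge-r/2$ and $|w|\le2\omega$, then $s+rw\ge-r$. Hence $F=s+2r=p(s)$, which proves the statement about $H$.

On the support of $\chi_\sigma$,

$$|v|\le r|s|+2\omega\le|s|/10+r/100 .$$

If $s\ge-r/2$, then $s$, $s+v$ and $s+\theta_\sigma v$ are all at least $-r$. The bracket in $e_\sigma$ is then $\theta_\sigma v-\theta_\sigma v=0$. If $s\le-4r$, all three numbers are at most $-3r$, where $p$ vanishes. ∎

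**Claim 2.** Each of $H$, $\psi_\pm H$ and $e_\pm$ has gradient $O(r)$ and Hessian $O(1/r)$ on $\mathbb R^3$.

*Proof of claim.* Each function is the product of a cutoff and a bracket. The $k$-th derivatives of the cutoff are $O(r^{-2k})$. By the product rule, it suffices to show that the $k$-th derivatives of the bracket are $O(r^{3-2k})$ on the support of the product, for $k=0,1,2$. The case $k=2$ follows from $p''=O(1/r)$.

For the bracket $B=F-p(s)$, we have $|w|\le2\omega$. Since $|\partial_wB|\le r$ and $B=0$ at $w=0$, we get $|B|\le r|w|=O(r^3)$. Also

$$\partial_sB=p'(s+rw)-p'(s)=O(|w|)=O(r^2).$$

For the bracket in $e_\sigma$, Claim 1 gives $|s|\le4r$, and hence $|v|\le5r^2$. As $p$ is $1$-Lipschitz, the bracket has absolute value at most $2|\theta_\sigma v|=O(r^3)$. The function $p(s+\theta_\sigma v)-p(s)$ has $s$-derivative $O(|v|)$ and $v$-derivative $O(r)$. Finally, $\theta_\sigma\nabla m=O(r)$. ∎

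The function $\theta_\sigma m$ has gradient $O(r)$ and Hessian $O(1)$, and $F$ has Hessian $O(1/r)$. The coefficients $n/|S_\sigma|$ and $n_{-\sigma}/|S_\sigma|$ in (4) are at most $1/\varepsilon$. With Claim 2, this proves (ii).

If $|w|<\omega$, then $F-H=p(s)$. Neither $m$ nor $e_\sigma$ depends on $w$, which proves (iii).

Under the conditions of (iv), we also have $\chi_\sigma=1$. The first four terms of (4) then sum to $p(s+\theta_\sigma v)$, and it remains to show that the last term vanishes. For $s\ge-r/2$, this follows from Claim 1. For $s<-r/2$,

$$|v-\theta_{-\sigma}s|\ge r|s|-\omega>9\omega ,$$

so $\chi_{-\sigma}=0$. Hence $e_{-\sigma}=0$, and $\psi_\sigma=0$ for either sign $\sigma$. This proves (iv). ∎

### B.2 Proof of Theorem 2

Replacing $f(x)$ by $Rf(x/R)$ preserves $G$ and $\zeta$, divides $\beta$ by $R$, and multiplies the radius and the regret by $R$. We may therefore take $\mathcal K$ to be the unit ball.

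**The instance.** Let $V_+$ consist of the agents at least as close to $S_+$ as to $S_-$, and let $V_-$ be its complement. Then $S_\sigma\subseteq V_\sigma$, and the triangle inequality gives

$$\mathrm{dist}(S_\sigma,V_{-\sigma})\ge L/2. \tag{5}$$

In this proof, blocks have length $K=\lceil L/4\rceil$. There are $Q=\lceil T/K\rceil\le8T/L$ of them, and $t_q$ denotes the first step of block $q$. Apply Lemma 2 with $r=1/(10\sqrt Q)$.

Draw a uniformly random orthonormal family $u,a_1,b_1,\dots,a_Q,b_Q$ in $\mathbb R^d$. For $t$ in block $q$, set

$$f^j_t(x)=A\,f^j\big(\langle a_q,x\rangle,\langle b_q,x\rangle,\langle u,x\rangle\big),\qquad A=c_0\min\{G,\ \varepsilon\zeta/r,\ \varepsilon\beta r\}.$$

We have $\|\nabla F\|\le2$ and $\zeta\le2G$. By Lemma 2(i) and (ii), Assumptions 1–3 hold if the absolute constant $c_0$ is small enough.

The point $x^\circ=\frac12u-4r\sum_qa_q$ has squared norm $0.41$, so it is feasible. By (1), $F_t(x^\circ)=-Ar/2$ for all $t$. Since $p\ge0$,

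$$F_t(x)-F_t(x^\circ)\ge Ar\big(\tfrac12-\langle u,x\rangle\big)\quad\text{for all }x. \tag{6}$$

It remains to show that the decisions are nearly orthogonal to $u$.

**An ideal execution.** Put $a^\sigma_q=a_q+\theta_\sigma b_q$ and $b^\sigma_q=b_q-\theta_\sigma a_q$. These vectors are orthogonal, and both have norm $\sqrt{1+\theta_\sigma^2}\le\sqrt2$.

Consider a query made at time $t$ by an agent $j\in V_\sigma$ to a loss of block $q$. Call it *shielded* if

$$\mathrm{dist}(j,V_{-\sigma})>t-t_q .$$

Every query to block $q$ has $t-t_q\le K-1+L/4<L/2$. By (5), all queries made by agents of $S_+\cup S_-$ are shielded.

The *ideal execution* runs the algorithm with the same random seed but with different answers.

- A shielded query is answered from the function $x\mapsto A\,p(\langle a^\sigma_q,x\rangle)$.
- Any other query is answered from the function $x\mapsto A\,f^j(\langle a_q,x\rangle,\langle b_q,x\rangle,0)$.

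If the algorithm is undefined on some sequence of answers, we extend it arbitrarily within the rules. Let $\mathcal E$ be the event that both of the following hold in the ideal execution:

1. Every decision and every query point $x$ satisfies $|\langle u,x\rangle|<\omega$.
2. Every shielded query point $x$ of side $\sigma$ to block $q$ satisfies $|\langle b^\sigma_q,x\rangle|<\omega$.

**Claim 3.** On $\mathcal E$, the real and ideal executions coincide.

*Proof of claim.* At a shielded query, Lemma 2(iv) shows that the real and ideal functions agree on a neighborhood of the query point. Any other query is made by an agent outside $S_+\cup S_-$, and Lemma 2(iii) gives the same conclusion. The claim follows by induction over the queries. ∎

**Claim 4.** $\Pr(\mathcal E)\ge7/8$.

*Proof of claim.* We use the following bound [20, Lemma 2.2]. If $U$ is uniform on the unit sphere of a $k$-dimensional subspace and $\|x\|\le1$, then

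$$\Pr(|\langle U,x\rangle|\ge h)\le2e^{-kh^2/2}.$$

The ideal execution is determined by the seed and the vectors $(a_q,b_q)_{q\le Q}$. Given these, $u$ is uniform on the unit sphere of a subspace of dimension $d-2Q$. Each condition of the first kind therefore fails with probability at most $2e^{-(d-2Q)\omega^2/2}$.

Now consider a shielded query to block $q$, made by $j\in V_\sigma$ at time $t$. It is determined by the seed and by earlier answers at pairs $(j',t')$ with $\mathrm{dist}(j,j')\le t-t'$. If such an answer concerns block $q$, then $t'\ge t_q$ and

$$\mathrm{dist}(j',V_{-\sigma})>(t-t_q)-(t-t')=t'-t_q\ge0 .$$

Thus $j'\in V_\sigma$, and its query is also shielded. By induction over these answers, our query point is determined by the seed, the vectors $(a_{q'},b_{q'})_{q'\ne q}$, and $a^\sigma_q$.

After normalization, $(a^\sigma_q,b^\sigma_q)$ is a fixed rotation of $(a_q,b_q)$. Such a rotation preserves the law of the random family. Given the data just listed, the normalized $b^\sigma_q$ is therefore uniform on the unit sphere of a subspace of dimension $d-2Q+1$. Each condition of the second kind fails with probability at most $2e^{-(d-2Q)\omega^2/4}$.

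There are at most $nT(2M+1)$ conditions, and $\omega^{-2}=O(Q^2)=O(T^2)$. The claim follows from a union bound and the assumption on $d$. ∎

**Conclusion.** By averaging, there is a fixed orthonormal family for which $\mathcal E$ has probability at least $7/8$ over the seed. It defines an oblivious loss sequence. By Claim 3, every agent $i$ and time $t$ satisfy

$$\mathbb E\langle u,x^i_t\rangle\le\omega+\tfrac18\le\tfrac14 .$$

Inequality (6) now gives

$$\mathcal R^i_T\ge\frac{ArT}4=\frac{c_0}4\min\{GrT,\ \varepsilon\zeta T,\ \varepsilon\beta r^2T\}.$$

The theorem follows from $r^2\ge L/(800T)$. ∎

### B.3 Proof of Theorem 3

For the upper bound, use whichever of the three guarantees in Theorem 1 is smallest. For the lower bound, it suffices to force each of the three terms separately. Theorem 2 gives the last one.

The other two come from standard examples [4, 8]. We work on the unit ball, and let $\xi_1,\xi_2,\dots$ be independent uniform signs.

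First, give every agent the loss $G\xi_tx_1$. Every decision has expected loss zero. By Khintchine's inequality, the expected regret is $G\,\mathbb E|\sum_t\xi_t|\ge cG\sqrt T$.

Second, use the blocks of Appendix B.2. During block $q$, give the loss $\frac\zeta2\xi_qx_1$ to the agents of $S_+$ and the zero loss to all others. Assumptions 1–3 hold. The decisions of an agent of $S_-$ during block $q$ are independent of $\xi_q$. Its expected regret is therefore at least

$$\frac{\varepsilon\zeta}2\,\mathbb E\Big|\sum_q|\mathcal B_q|\,\xi_q\Big|\ge c\,\varepsilon\zeta\sqrt{LT}.\qquad∎$$

## C Theoretical Analysis for Section 5

In this appendix, $K=2\Delta$ again.

### C.1 Proof of Theorem 4

All agents start at a common point $x_1$, and we put $y^i_t=x_1$ for $t\le0$. Agent $i$ queries a gradient $g^i_t$ at its decision $x^i_t$ and sets

$$y^i_t=\Pi(x^i_t-\eta g^i_t),\qquad z_t=\frac1n\sum_jy^j_{t-K},\qquad x^i_{t+1}=\Big(1-\frac1K\Big)y^i_t+\frac1Kz_t .$$

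Pipelining the sums along a shortest-path tree makes $z_t$ available in time.

Let $X_t$, $Y_t$ and $Z_t$ be the averages over $i$ of $\|x^i_t-x^*\|^2$, $\|y^i_t-x^*\|^2$ and $\|x^i_t-z_{t-1}\|^2$, respectively. For $\alpha\in[0,1]$ and $x=(1-\alpha)y+\alpha z$, expanding the square gives

$$\|x-x^*\|^2\le(1-\alpha)\|y-x^*\|^2+\alpha\|z-x^*\|^2-\alpha\|x-z\|^2 .$$

Together with Jensen's inequality for $z_{t-1}$, this yields

$$X_t\le Y_{t-1}+\tfrac1K\big(Y_{t-1-K}-Y_{t-1}\big)-\tfrac1KZ_t .$$

The projection step gives $\frac{2\eta}n\sum_i\langle g^i_t,x^i_t-x^*\rangle\le X_t-Y_t+\eta^2G^2$. We sum over $t$ and use the convexity of each $f^i_t$:

$$\mathbb E\sum_t\Big[\frac1n\sum_if^i_t(x^i_t)-F_t(x^*)\Big]\le\frac{D^2}\eta+\frac{\eta G^2T}2-\frac1{2\eta K}\,\mathbb E\sum_tZ_t .$$

The functions $F_t-f^i_t$ are $\zeta$-Lipschitz and sum to zero at $z_{t-1}$. Hence

$$\frac1n\sum_i(F_t-f^i_t)(x^i_t)\le\zeta\sqrt{Z_t}\le\frac{Z_t}{2\eta K}+\frac{\eta K\zeta^2}2 .$$

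Take $\eta=D/\sqrt{T(G^2+K\zeta^2)}$. The average regret is then at most $\frac32D\sqrt{T(G^2+K\zeta^2)}$, which proves the first statement.

Under the additional conditions, this bound is $O(GD\sqrt T)$, and $\eta\beta\le1$. Since $F_t$ is convex and $\beta$-smooth, the map $x\mapsto x-\eta\nabla F_t(x)$ is non-expansive. Therefore

$$\|x^i_{t+1}-x^j_{t+1}\|\le\Big(1-\frac1K\Big)\big(\|x^i_t-x^j_t\|+2\eta\zeta\big).$$

By induction, $\|x^i_t-x^j_t\|\le2\eta\zeta K$ for all $t$. The regrets of any two agents thus differ by at most $2\eta\zeta KGT\le4GD\sqrt T$. ∎

### C.2 Proof of Theorem 5

Run Algorithm 1 with $\nu=1/(16\lambda K)$ and two changes. The local steps use $g^i_t=\nabla f^i_t(x^i_t)$. The losses of block $q$ are sent to all agents during block $q+1$, and each agent computes

$$z_{q+1}=\arg\min_{z\in\mathcal K}\ \sum_{t\in\mathcal B_q}F_t(z)+\frac1{2\nu}\|z-z_q\|^2 .$$

By strong convexity, (2) holds with $F_t(z_{q+1})-F_t(x^*)$ in place of $\langle\bar g_t,z_{q+1}-x^*\rangle$. Assumptions 1 and 3 give

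$$F_t(x^i_t)-F_t(z_{q+1})\le\langle g^i_t,x^i_t-z_{q+1}\rangle+\frac\lambda2\|x^i_t-z_{q+1}\|^2+\frac{\zeta^2}{2\lambda}.$$

Lemma 1 uses only $\|g^i_t\|\le G$, so it still applies with $y=z_{q+1}$. Summing over the blocks yields (3), now for every $\lambda>0$. Optimizing over $\lambda$ completes the proof. ∎
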